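# A Short Proof of Exponential Convergence for an Identifier of Piecewise Constant Parameters

Claude

*Autonomous unpublished manuscript*

**Summary.** Glushchenko and Lastochkin proposed an identifier for a linear regression whose parameters jump at unknown instants. Their main theorem asserts exponential convergence of the parameter error. It assumes a dwell time, a bounded regressor that is finitely exciting after every switch and filter reset, a sufficiently small gain threshold, and jumps that are finite in number or decay exponentially. We give a short proof. When the error is measured from the limit of the parameters instead of their current value, the identifier becomes a cascade of two stable first-order filters with an exponentially decaying input. The argument needs no impulses and no passage to zero detection lag. It gives every rate below the adaptive gain $\gamma_0$, whereas the original bound has rate $\gamma_0/2$. For infinitely many switches we require the excitation to be uniform in the switch index, as the original proof tacitly does. Two examples show that this requirement cannot be omitted.

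**Keywords:** parameter estimation, switched regression, finite excitation, regressor extension and mixing, exponential convergence

## 1 Introduction

Classical gradient estimators converge exponentially under persistent excitation [2]. Under finite excitation, an estimator has to remember the informative data. One way is to accumulate them in an extended regression [3] and to decouple that regression with the adjugate matrix, as in dynamic regressor extension and mixing (DREM) [4]. When the parameters jump, the stored data become outdated and must be discarded.

Ortega, Romero and Aranovskiy [5] reset their estimator at known switching instants. Saoud, Johnson and Sanfelice [6] treat unknown instants under persistent excitation. Glushchenko and Lastochkin [1] need neither known instants nor persistent excitation: they detect the switches with a residual, reset the DREM filters, and use a single adaptive law. They later turned to adaptive control of switched plants [7, 8].

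This paper concerns Theorem 1 of [1]. Its original proof rests on four propositions. It differentiates the discontinuous parameters, follows the resulting Dirac impulses through two differential equations, and neglects the effect of late detection by letting the detection lag tend to zero. Our contribution is as follows.

**C1)** We prove the theorem by subtracting one constant matrix, $\theta_\infty=\lim_{t\to\infty}\theta(t)$, throughout the identifier. Under the hypotheses listed in the Summary and made precise below, the proof covers every detection lag that they allow and gives a better rate.

**C2)** We prove directly that the detector reacts within the excitation window and that suitable gain thresholds exist. Here, as in [1], the excitation is uniform and takes place between consecutive switches. No statement of [1] is used as a lemma.

The identifier is entirely due to [1]. Passing an exponentially decaying signal through stable filters is a textbook technique [2]. So is passing it through a bounded adjugate in DREM with constant parameters; see [9] for a recent instance. Our treatment of the detector uses the classical relation between least-squares updates and prediction residuals, which also underlies the tests of Brown, Durbin and Evans [10].

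Section 2 states the problem and Section 3 the results. Section 4 discusses them, and Section 5 gives the two examples. The proofs are in the Appendix.

We write $\|\cdot\|$ for the spectral norm and compare symmetric matrices in the semidefinite order. For a symmetric $n\times n$ matrix $A$,
$$
\operatorname{adj}\{A\}A=\det\{A\}I,\qquad \|\operatorname{adj}\{A\}\|\le\|A\|^{n-1}. \tag{1}
$$
The inequality holds because $\operatorname{adj}\{A\}$ is symmetric and its eigenvalues are products of $n-1$ eigenvalues of $A$. For $n=1$, $\operatorname{adj}\{A\}=1$.

**Definition 1.** A signal $\varphi$ is *finitely exciting* (FE) on $[a,b]$ with level $\alpha>0$ if $\int_a^b\varphi\varphi^{\mathrm T}d\tau\ge\alpha I$.

## 2 Problem statement

Take the initial time to be $t_0=0$. The measured signals $\varphi(t)\in\mathbb R^{n\times m}$ and $y(t)\in\mathbb R^{m\times p}$ satisfy
$$
y(t)=\varphi^{\mathrm T}(t)\theta(t),\qquad \theta(t)=\theta_i\in\mathbb R^{n\times p}\quad\text{for }t\in[t_i,t_{i+1}), \tag{2}
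$$
where $\theta_i\ne\theta_{i-1}$. Both $\theta_i$ and the switching instants $t_1<t_2<\dots$ are unknown. If $t_i$ is the last of them, we put $t_{i+1}=\infty$. The identifier produces reset instants $\hat t_i$ and an estimate $\hat\theta(t)$.

**Assumption 1.** For every $i$:

1. $t_{i+1}-t_i\ge T_{\min}>0$;
2. $\varphi$ is FE on $[t_i,t_i+T_i]$;
3. $\hat t_i\in[t_i,t_i+T_i)$, and $\varphi$ is FE on $[\hat t_i,t_i+T_i]$ with level $\bar\alpha_i$;
4. $\|\varphi(t)\|^2\le L$ almost everywhere;
5. either there are finitely many switches, or $\|\theta_q-\theta_{q-1}\|\le c_qe^{-kt_q}$ for all $q\ge1$, where $c_q$ decreases and $k>0$ is known.

The goal is to bound $\tilde\theta=\hat\theta-\theta$ on $[T_0,\infty)$ by a decaying exponential whose rate is proportional to the adaptive gain.

Three conventions of [1] will be named whenever they are used:
$$
T:=\sup_iT_i<\infty, \tag{3a}
$$
$$
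\bar\alpha:=\inf_i\bar\alpha_i>0, \tag{3b}
$$
$$
t_i+T_i\le t_{i+1}\quad\text{for all }i. \tag{3c}
$$

*Remark 1.* Assumption 1 is that of [1], less a few inequalities that we do not need. Conditions (3) do not narrow the result of [1].

- In the model of [1], $\theta$ takes finitely many values. The jump sizes are then bounded away from zero, so item 5 allows only finitely many switches, and (3a) and (3b) hold automatically.
- The proof in [1] also addresses infinitely many switches, so we allow infinitely many values. That proof takes its constants $\Omega_{LB}$ and $\Delta_{LB}$ to be positive. They are minima over $i$ involving $e^{-kT_i}$ and $\bar\alpha_i$, so their positivity presupposes (3a) and (3b).
- Condition (3c) is the standing premise of [1] that excitation occurs between two consecutive switches. We use it only in Propositions 1 and 2.

## 3 Main result

We recall the two parts of the identifier of [1] and state their properties.

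### 3.1 Switching detection algorithm

Fix $\sigma>0$, and let $r$ be the latest reset instant not exceeding $t$. The extended regression is formed by
$$
z(t)=\int_r^te^{-\sigma(\tau-r)}\varphi(\tau)y(\tau)\,d\tau,\qquad
\omega(t)=\int_r^te^{-\sigma(\tau-r)}\varphi(\tau)\varphi^{\mathrm T}(\tau)\,d\tau. \tag{4}
$$
The mixed signals and the residual are
$$
\Upsilon=\operatorname{adj}\{\omega\}z,\qquad \Delta=\det\{\omega\}\ge0,\qquad
\epsilon=\varphi\varphi^{\mathrm T}\Upsilon-\Delta\varphi y. \tag{5}
$$

The detector raises an alarm when the residual leaves zero, and resets (4) after a lag $\Delta_{pr}\ge0$:
$$
\hat t_0=0,\qquad a_i=\inf\{t\ge\hat t_{i-1}:\epsilon(t)\ne0\},\qquad \hat t_i=a_i+\Delta_{pr}. \tag{6}
$$
In the definition of $a_i$, the residual is computed with $r=\hat t_{i-1}$, and $\inf\emptyset=\infty$.

If $\theta$ is constant on $[r,t]$, then $z(t)=\omega(t)\theta(t)$ and $\epsilon(t)=0$ by (1). In particular, if there is a last switch, its reset is the last reset.

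The inclusion $\hat t_i\in[t_i,t_i+T_i)$ is a hypothesis both here and in [1]. The next proposition is therefore not needed for the Theorem. It shows that this hypothesis conceals no difficulty.

**Proposition 1.** *Let (3c) hold and let $i\ge1$. Suppose that item 3 of Assumption 1 holds for the index $i-1$, and item 2 for the index $i$. Then $t_i\le a_i<t_i+T_i$. Hence $\hat t_i\in[t_i,t_i+T_i)$ whenever $0\le\Delta_{pr}<t_i+T_i-a_i$.*

See Appendix A for the proof.

### 3.2 Adaptive law

Since $\Delta$ vanishes at each reset, the mixed signals are smoothed by filters that are never reset:
$$
\dot{\mathcal Y}=-k(\mathcal Y-\Upsilon),\qquad \dot\Omega=-k(\Omega-\Delta),\qquad \mathcal Y(0)=0,\quad\Omega(0)=0. \tag{7}
$$
Here $k$ is the constant of item 5, or any positive number if there are finitely many switches. The estimate starts from an arbitrary value and obeys
$$
\dot{\hat\theta}=
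\begin{cases}
0,&\Omega\le\rho,\\
-\gamma_0\,(\hat\theta-\mathcal Y/\Omega),&\Omega>\rho,
\end{cases}
\qquad 0<\gamma_0\le k. \tag{8}
$$
This is law (24) of [1] with its gain substituted. It is linear in $\hat\theta$ with locally bounded coefficients, so its solution exists for all $t\ge0$.

Call a threshold $\rho>0$ *admissible* if $\Omega(t)>\rho$ for all $t\ge T_0$. This is the choice of $\rho$ prescribed in [1, Remark 4] and used in the original proof. Such thresholds exist.

**Proposition 2.** *Let Assumption 1 and (3a)–(3c) hold. Put $h=\bar\alpha/(2L)$ and $\delta=(\bar\alpha e^{-\sigma T}/2)^n$. Then*
$$
\Omega(t)>\Omega_{LB}:=k\delta h\,e^{-k(T+h)}\qquad\text{for all }t\ge T_0. \tag{9}
$$
*Thus every $\rho\in(0,\Omega_{LB}]$ is admissible.*

See Appendix B for the proof.

To state the error bound, define
$$
c=\sup_{q\ge1}e^{kt_q}\|\theta_q-\theta_{q-1}\|,\qquad
C=\frac{c}{1-e^{-kT_{\min}}},\qquad
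B=\Big(\frac L\sigma\Big)^{n}Ce^{kT}, \tag{10}
$$
with $c=0$ if there are no switches. Either alternative of item 5 gives $c<\infty$, and this is our only use of that item.

**Theorem.** *Let Assumption 1 and (3a) hold for the resets (6) with some lag $\Delta_{pr}\ge0$. Let $\hat\theta$ obey (8) with an admissible $\rho$. Then, for all $t\ge T_0$,*
$$
\|\tilde\theta(t)\|\le e^{-\gamma_0(t-T_0)}\|\tilde\theta(T_0)\|
+\Big(2C+\frac{\gamma_0kB}{\rho}\,g(t)\Big)e^{-\gamma_0t},
\qquad g(t)=\int_0^ts\,e^{-(k-\gamma_0)s}ds. \tag{11}
$$
*Consequently, $\tilde\theta$ tends to zero exponentially with every rate $\lambda\in(0,\gamma_0)$, and with rate $\gamma_0$ if $\gamma_0<k$.*

See Appendix C for the proof.

Theorem 1 of [1] corresponds to $\lambda=\gamma_0/2$ and $\Delta_{pr}\to0$. The constants (10) do not involve $\Delta_{pr}$, and the value $\Delta_{pr}=0$ is included.

## 4 Discussion

### 4.1 Tuning guidelines

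Choosing $\gamma_0<k$ guarantees the rate $\gamma_0$. No larger rate holds in general, since for constant parameters $\tilde\theta(t)=e^{-\gamma_0(t-T_0)}\tilde\theta(T_0)$.

The lag $\Delta_{pr}$ does not affect the guaranteed rate, provided that item 3 holds and $\rho$ is admissible. Formula (9) gives an admissible threshold from prior bounds on $L$, $T$ and $\bar\alpha$.

As in [1], time in the error bound is counted from the start of the experiment. A large late jump therefore makes the constant in front of the exponential large.

### 4.2 Comparison with other approaches

The proof in [1] studies $\Upsilon-\Delta\theta(t)$, $\mathcal Y-\Omega\theta(t)$ and $\hat\theta-\theta(t)$, all of which jump with $\theta$. It needs a piecewise formula for the first quantity, impulsive equations for the other two, and an upper bound on $\Omega$. Each impulsive equation is treated separately for the two alternatives of item 5. Replacing $\theta(t)$ by $\theta_\infty$ removes all these steps, because multiplication by a constant matrix commutes with the filters.

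The present proofs also avoid four steps in the arXiv text of [1] that are not valid in general:

- The pointwise inequality $\varphi\varphi^{\mathrm T}>0$ is used to prove detection. It is impossible when $m<n$.
- The adjugate is treated as additive. This fails for $n\ge3$, since $\operatorname{adj}\{2I\}=2^{n-1}I$.
- Convergence of $\sum c_q$ is inferred from monotonicity. The sequence $c_q=1/q$ is a counterexample.
- The error caused by late detection is discarded as $\Delta_{pr}\to0$. However, $\hat t_i-t_i$ stays bounded away from zero if $\varphi$ vanishes for a while after the switch.

The later paper [7] bounds the error of a related controller between consecutive switches and relies on [1] for the detector. Its Remark 3 observes that, with finitely many switches, one can argue from the last switch onwards. Subtracting $\theta_\infty$ may be seen as a form of that observation which does not need a last switch. The results of [5, 6] concern other estimators. The result of [8] concerns a closed-loop system, and our comparison does not extend to its proofs.

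## 5 Examples

The following examples show that, with infinitely many parameter values, neither (3a) nor (3b) can be omitted. In both, $n=m=p=1$ and $\Delta_{pr}=0$, so that $\epsilon=\varphi^2(z-\omega\theta)$. Both satisfy Assumption 1 and (3c).

### 5.1 Unbounded excitation windows

Let $t_i=(i+1)!$ for $i\ge1$. For $i\ge0$, put $s_i=t_{i+1}-1$ and $T_i=t_{i+1}-t_i-\tfrac12$. Let $\varphi=1$ on the intervals $[s_i,t_{i+1})$ and $\varphi=0$ elsewhere. Take $\theta_i-\theta_{i-1}=\pm b_i$ with $b_i=2^{-i}e^{-kt_i}$.

Then $\hat t_i=s_i$ for $i\ge1$, and one may take $\bar\alpha_i=1/4$. On $[5/4,\infty)$, the signal $\Delta$ is bounded away from zero except during a quarter of a time unit after each reset. Hence admissible thresholds exist.

The value $\hat\theta(s_i)$ depends only on the first $i-1$ signs. We can therefore choose the signs successively so that $|\tilde\theta(s_i)|\ge b_i$. Since $e^{\lambda s_i}b_i\to\infty$ for every $\lambda>0$, the error does not converge exponentially.

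### 5.2 Vanishing excitation levels

Let $\varphi=e^{-t}$, $t_i=i$, $T_i=\tfrac12$ and $\theta_i=2^{-i}e^{-ki}$. Then $\hat t_i=i$ and $\Delta\le e^{-2i}$ on $[i,i+1)$. Thus $\Omega\to0$, and no threshold is admissible.

For any $\rho>0$, the estimate (8) is eventually constant. Its final value is an affine function of $\hat\theta(0)$ with positive slope. The error therefore tends to zero for only one initial value.

## 6 Conclusion

Under the assumptions of [1], with uniform excitation when there are infinitely many switches, the parameters approach a limit exponentially and each jump leaves the DREM memory within a bounded time. These two facts reduce the convergence theorem to two applications of the variation of constants formula. For an admissible threshold, the argument gives every rate below $\gamma_0$ and does not require the detection lag to vanish.

## Appendix A. Proof of Proposition 1

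Run (4) from $r=\hat t_{i-1}\in[t_{i-1},t_i)$ without a further reset. On $[r,t_i]$ we have $z=\omega\theta_{i-1}$. Hence $\epsilon=0$ on $[r,t_i)$ and $a_i\ge t_i$.

By item 3 and (3c), $\omega(t)>0$ for $t\ge t_i$. There the least-squares estimate $v=\omega^{-1}z$ is locally absolutely continuous, with $v(t_i)=\theta_{i-1}$. From (4) and (5),
$$
\epsilon=\Delta\,\varphi(\varphi^{\mathrm T}v-y),\qquad
\omega\dot v=\dot z-\dot\omega v=-e^{-\sigma(t-r)}\,\epsilon/\Delta\quad\text{a.e.}
$$

Suppose that $a_i\ge t_i+T_i$, so that $\epsilon=0$ on $[t_i,t_i+T_i)$. The second identity gives $v\equiv\theta_{i-1}$ on this interval. The first then gives $\varphi\varphi^{\mathrm T}(\theta_{i-1}-\theta_i)=0$ on it. Integrating and using item 2, we obtain $\theta_i=\theta_{i-1}$, a contradiction. ∎

## Appendix B. Proof of Proposition 2

Items 3 and 4 give $t_i+T_i-\hat t_i\ge\bar\alpha/L=2h$ and
$$
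\int_{\hat t_i}^{t_i+T_i-h}\varphi\varphi^{\mathrm T}d\tau\ge(\bar\alpha-Lh)I=\frac{\bar\alpha}{2}I.
$$
On this range of integration the weight in (4) is at least $e^{-\sigma T}$. There is no reset in $(\hat t_i,t_{i+1})$, so $\Delta\ge\delta$ on $[t_i+T_i-h,\,t_{i+1})$.

Given $t\ge T_0$, take the largest $i$ with $t_i+T_i\le t$, and put $s=\min\{t,t_{i+1}\}$. Maximality of $i$ gives $t-s\le T$, and (3c) gives $s\ge t_i+T_i$. Thus $\Delta\ge\delta$ on $[s-h,s)$. Since $\Delta\ge0$ everywhere, (7) yields
$$
\Omega(t)\ge k\delta\int_{s-h}^se^{-k(t-\tau)}d\tau>k\delta h\,e^{-k(T+h)}.\qquad ∎
$$

## Appendix C. Proof of Theorem

By (10) and the dwell time, for every real $s$,
$$
\sum_{q\ge1:\;t_q>s}\|\theta_q-\theta_{q-1}\|\le c\sum_{j\ge0}e^{-k(s+jT_{\min})}=Ce^{-ks}. \tag{C1}
$$
Hence $\theta_\infty=\lim_{t\to\infty}\theta(t)$ exists, and $\|\theta(t)-\theta_\infty\|\le Ce^{-kt}$.

Fix $t\ge0$, and let $r$ be the latest reset not exceeding $t$. If $t_q>r$, then $\hat t_q\ge t_q>r$, so $\hat t_q>t$. Item 3 then gives $t_q>t-T$. Thus every jump after $r$ occurs after $t-T$, and (C1) shows that $\|\theta(\tau)-\theta_\infty\|\le Ce^{-k(t-T)}$ for all $\tau\ge r$. Using (1) and $\|\omega\|\le L/\sigma$, we get
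$$
\|\Upsilon(t)-\Delta(t)\theta_\infty\|
=\Big\|\operatorname{adj}\{\omega(t)\}\int_r^te^{-\sigma(\tau-r)}\varphi\varphi^{\mathrm T}\big(\theta(\tau)-\theta_\infty\big)d\tau\Big\|
\le Be^{-kt}. \tag{C2}
$$

Since $\theta_\infty$ is constant, the filters (7) give
$$
\|\mathcal Y(t)-\Omega(t)\theta_\infty\|
=\Big\|k\int_0^te^{-k(t-s)}\big(\Upsilon(s)-\Delta(s)\theta_\infty\big)ds\Big\|
\le kB\,te^{-kt}. \tag{C3}
$$

For $t\ge T_0$ we have $\Omega>\rho$. By (8), the difference $x=\hat\theta-\theta_\infty$ then satisfies $\dot x=-\gamma_0x+\gamma_0(\mathcal Y-\Omega\theta_\infty)/\Omega$. With (C3), this gives
$$
\|x(t)\|\le e^{-\gamma_0(t-T_0)}\|x(T_0)\|+\frac{\gamma_0kB}{\rho}\,g(t)\,e^{-\gamma_0t}. \tag{C4}
$$

Finally, $\|\tilde\theta(s)-x(s)\|\le Ce^{-ks}\le Ce^{-\gamma_0s}$. Applying this at $s=T_0$ and $s=t$ turns (C4) into (11). The stated rates follow because $g(t)\le t^2/2$ always, and $g(t)\le(k-\gamma_0)^{-2}$ when $\gamma_0<k$. ∎
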